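# How Many Past Decisions Can a Forced Outcome Lose? The Robustness of Temporal and Jurisdictional Classifier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the temporal and jurisdictional classifier models of Di Florio, Dong and Rotolo, a new case follows the latest precedent of the highest court, subject to exceptions for overruled and *per incuriam* decisions. We ask how many of the $n$ past decisions must be reversed before a forced outcome ceases to be forced, when courts, dates and the relevance relation stay fixed. Over all tree-like hierarchies of courts, the largest possible value is $\Theta(n\log\log n/\log n)$. The upper bound also holds in every fixed jurisdiction, tree-like or not. The matching construction uses a chain of courts whose length grows with $n$. For hierarchies of fixed height $h$ without self-bound courts, the largest value is $n^{1-\Theta(1/h)}$.

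## 1 Introduction

Models of precedential constraint have been proposed as a standard against which to verify machine learning classifiers in law. That standard is itself computed from past decisions, some of which may be wrong or wrongly recorded. It is therefore worth knowing how many errors it can absorb.

Horty's models [9] assume a consistent case base. Di Florio, Dong and Rotolo [6,7] drop this assumption. Their *temporal jurisdictional classifier models* (TJCMs) record the court and date of every case, and settle conflicts by a *Temporal Hierarchical Principle*. Two exceptions are computed from the case base itself. A decision may be *overruled*, or it may be *per incuriam*, that is, given against a binding precedent. Each exception can cancel the other, to any depth.

These exceptions let a case base detect some of its own errors. In this work, we determine how far this can go. We fix the courts, the dates and the relevance relation, and call the *robustness* of a forced outcome the least number of past decisions whose reversal makes it no longer forced. The same kind of measure is used for label flipping in machine learning [10,11,14]. For comparison, a majority vote among $n$ unanimous precedents has robustness $\lceil n/2\rceil$.

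We prove that in tree-like hierarchies, and in any fixed jurisdiction, $O(n\log\log n/\log n)$ reversals always suffice. So in these settings precedent cannot withstand a constant fraction of badly placed errors. We also prove that this order is attained when the hierarchy may grow with $n$. The construction exploits a feature of TJCMs: whether a case counts as overruled depends on the date at which it is cited.

Section 2 illustrates the question, and Section 3 gives the definitions and the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats hierarchies of bounded height.

## 2 Legal Case-Based Reasoning and Reversal of Precedents

Without exceptions, the question is trivial: one reverses the latest precedent of the highest court. With exceptions, that reversal may have no effect.

Take a self-bound court which decides $s_1,s_2,s_3$ in this order and then hears $s^*$. Suppose that $s_2$ is relevant for $s_3$, and that $s_1$ and $s_3$ are relevant for $s^*$.

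- If $s_3$ agrees with $s_2$, then $s^*$ follows $s_3$.
- Otherwise $s_3$ is *per incuriam*, and $s^*$ follows $s_1$.

In both situations $s^*$ follows the majority of the three decisions. If they are unanimous, two reversals are needed.

Overruling can do the same. Let the three cases come from a higher court that is not self-bound. Let $s_2$ be relevant for $s_3$, and let $s_1,s_2$ be relevant for $s^*$. Then $s^*$ follows $s_2$ unless $s_3$ has overruled it, in which event it follows $s_1$.

One might hope to assemble such devices into a vote among all past cases. The obstacle is that every part of the device is itself a case, and can be reversed.

## 3 Temporal Jurisdictional Classifier Models and Robustness

### 3.1 Frames and Exceptions

We recall the semantics of [7], separating the outcomes from the rest of a model. Logarithms are in base 2.

**Definition 1 (Frame).** A *frame* consists of:

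- a set $S_d$ of $n$ decided cases and a new case $s^*$, each assigned to a court;
- a finite set of courts with a strict partial order $\mathcal H$ ("is higher than"), where each court binds the lower courts, possibly itself, and no others;
- a total preorder $\le_T$ on the cases, in which $s^*$ is strictly last;
- a relation $\mathcal R$, where $u\mathcal Rv$ means that $u$ is relevant for $v$.

A *model* is a frame with a set $Z\subseteq S_d$. The cases in $Z$ have outcome $0$, and the other decided cases have outcome $1$. We write $\bar o=1-o$.

The *width* of a frame is the largest number of pairwise incomparable courts above a common court, taken to be at least 1. Tree-like hierarchies, which are assumed in [3,6] and used in the example of [7], have width 1.

The set $\beta_v$ of *potentially binding precedents* of $v$ consists of the cases $u<_Tv$ with $u\mathcal Rv$ whose court binds that of $v$. A court may overrule lower courts, and may overrule itself if it is not self-bound. For $u\in\beta_v$, put
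$$I(u,v)=\{x : u\mathcal Rx,\ u<_Tx<_Tv,\ \text{the court of $x$ may overrule that of $u$}\}.$$
A case *outranks* another if it comes from a higher court, or comes from the same court and is strictly later. None of these notions depends on $Z$.

**Definition 2 (Exceptions).** By recursion on time:

- $u\in\beta_v$ is *live* for $v$ if every member of $I(u,v)$ whose outcome differs from that of $u$ is *per incuriam*, and $u$ either comes from a higher court than $v$ or is not *per incuriam*;
- a decided case $v$ is *per incuriam* if some live precedent with the opposite outcome outranks all live precedents with the outcome of $v$.

The new case is *forced to* $o$ if it has a live precedent, and all its live precedents of maximal rank have outcome $o$.

These are the predicate $Incuriam$ and the condition expressed by the formula $\mathsf{Cl}$ in [7].

Let $V^o(Z)$ be the set of cases that have outcome $o$ and are not *per incuriam*. Let $L^o_v(Z)$ be the set of live precedents of $v$ with outcome $o$.

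**Proposition 1 (Monotonicity).** *As $Z$ grows, the sets $V^0$ and $L_v^0$ can only grow, and the sets $V^1$ and $L^1_v$ can only shrink.*

*Proof.* A case $u\in\beta_v$ is in $L_v^o$ iff it has outcome $o$, it comes from a higher court or lies in $V^o$, and $I(u,v)\cap V^{\bar o}=\emptyset$. A case $v$ is in $V^o$ iff it has outcome $o$ and no member of $L^{\bar o}_v$ outranks all members of $L^o_v$. The claim follows from these equivalences by induction on the date of $v$. ∎

### 3.2 Robustness

**Definition 3 (Robustness).** Suppose $s^*$ is forced to $o$. The *robustness* of the model is the least number of outcomes that must be reversed, in the same frame, so that $s^*$ is no longer forced to $o$.

**Example 1.** The unanimous models of Section 2 have robustness 2. The running example of [7] has robustness 1: after its case $s_3$ is reversed, all potentially binding precedents favour the plaintiff.

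**Theorem 1.**

I) *Every frame of width $w$ with $n\ge3$ decided cases has a set $E\subseteq S_d$ of size*
$$O\!\left(\frac{n\log(w\log n)}{\log n}\right)$$
*such that $s^*$ is not forced to $o$ whenever all cases in $E$ have outcome $\bar o$. The implied constant is absolute.*

II) *For every large $n$ there is a model with $n$ decided cases and robustness $\Omega(n\log\log n/\log n)$. Its courts form a chain of length $O(\log n/\log\log n)$, none is self-bound, and no two cases are simultaneous.*

*Hence the largest robustness of a model of width 1 with $n$ decided cases is $\Theta(n\log\log n/\log n)$.*

## 4 Unsettling a Forced Decision

We prove part I, assuming that $n$ is large. By Proposition 1 and the symmetry between the outcomes, it suffices to find a small $E$ such that $s^*$ is not forced to $1$ when $Z=E$.

**Definition 4 (Price).** The *price* of $x\in S_d$ over $Z$ is $F_Z(x)=\min\{|Y| : x\in V^0(Z\cup Y)\}$.

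The price is at most $n$, since $V^0(S_d)=S_d$. We shall find a range of prices containing few cases, reverse those cases, and then disable all the more expensive ones by sampling. First we make sure that no live precedent with outcome 1 has many inexpensive potential overrulers. Put $K=4\log^3n$.

**Proposition 2.** *There is a set $Z_0$ with $|Z_0|\le 2n/\log n$ and the following property. For every $v$, every $u\in L^1_v(Z_0)$ and every power of two $\theta\le\sqrt n$, at most $K\theta$ members $x$ of $I(u,v)$ have $F_{Z_0}(x)\le\theta$.*

*Proof.* Start from $Z=\emptyset$. As long as there is an untreated pair $(x,\theta)$ with $F_Z(x)\le\theta$, treat one by tossing a fresh coin with success probability $1/(\theta\log^2n)$. On success, add at most $\theta$ cases to $Z$ so that $x\in V^0(Z)$. Let $Z_0$ be the final set.

There are at most $n\log n$ pairs, so the expected size of $Z_0$ is at most $n/\log n$. The size bound therefore holds with probability at least $1/2$.

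Fix $u,v,\theta$. The probability that more than $K\theta$ pairs $(x,\theta)$ with $x\in I(u,v)$ are treated, all without success, is at most $e^{-K/\log^2n}\le n^{-4}$. So some run meets the size bound and avoids this event for all $u,v,\theta$.

In that run, every pair with $F_{Z_0}(x)\le\theta$ has been treated. If $u\in L^1_v(Z_0)$, then $I(u,v)\cap V^0(Z_0)=\emptyset$, so no coin for a member of $I(u,v)$ succeeded. ∎

*Proof of Theorem 1, part I.* Write $F=F_{Z_0}$. Let $\Lambda$ be the least power of two with $\Lambda\ge4wK\log^2n$. If $\Lambda>\sqrt n$, then $E=S_d$ meets the bound. Otherwise consider the disjoint intervals $(\Lambda^i,\Lambda^{i+1}]$ inside $(1,\sqrt n]$. One of them, say $(\theta,\Lambda\theta]$, contains the prices of only $O(n\log\Lambda/\log n)$ cases.

Call a case *low*, *middle* or *high* according as its price is below, in or above this interval. Put $\theta'=K\theta\log^2n$. Call $u\in L^1_v(Z_0)$ *weak for $v$* if $|I(u,v)|\le\theta'$ and $u$ is low or comes from a higher court than $v$. Let $T_v$ be the set of members of $L^1_v(Z_0)$ that outrank every precedent weak for $v$.

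**Every high $v$ has $|T_v|>\theta'$.** Among the courts of the precedents weak for $v$, at most $w$ are maximal. In each of these, choose a latest weak precedent. A case that outranks all the chosen precedents outranks all the weak ones.

A chosen $u$ can be put into $L_v^0$ by adding at most $1+\theta'+\theta\le2\theta'$ cases to $Z_0$. We add $u$, the set $I(u,v)$ and, if $u$ is low, a set witnessing its price. Do this for all chosen $u$, and also add $T_v$ and $v$. Any remaining member of $L_v^1$ fails to outrank some chosen precedent, so $v\in V^0$. Thus
$$4w\theta'\le\Lambda\theta<F(v)\le1+|T_v|+2w\theta',$$
which proves the claim.

**The set $E$.** At most $(n+1)^2$ of the sets $I(u,v)$ and $T_v$ have size greater than $\theta'$. A random sample shows that some $\Sigma\subseteq S_d$ of size $O(n\log n/\theta')$ meets all of them. Let $E$ consist of $Z_0$, the middle cases, and the following.

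1. For each $x\in\Sigma$: the case $x$, and the low members of $I(x,v)$ for every $v$ with $x\in L^1_v(Z_0)$.
2. For each $x\in\Sigma\cup\{s^*\}$ that has a weak precedent: one such precedent $u_x$ of maximal rank, the low members of $I(u_x,x)$ and, if $u_x$ is low, a set witnessing its price.

For fixed $x$, the sets $I(x,v)$ are nested. So by Proposition 2 each $x$ contributes $O(K\theta)$ cases, and items 1 and 2 contribute $O(n/\log n)$ in total. Hence $E$ has the required size.

**Its effect.** We prove three statements by induction on the date of $v$. The last two concern decided cases only.

(a) Every member of $L^1_v(E)$ is weak for $v$.

(b) If $v\in\Sigma$, then $v\in V^0(E)$.

(c) If $v\in V^1(E)$, then $v$ is low.

For (a), let $u\in L^1_v(E)\subseteq L^1_v(Z_0)$. By (b) for earlier cases, $I(u,v)$ misses $\Sigma$, so it has size at most $\theta'$. If $u$ comes from the court of $v$, then $u\in V^1(E)$, so $u$ is low by (c).

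For (b), note that $v\in E$. If $v$ has no weak precedent, then $L^1_v(E)=\emptyset$ and we are done. Otherwise $I(u_v,v)$ misses $V^1(E)$: its low members are in $E$, and (c) covers the others. If $u_v$ comes from the court of $v$, then it is low, so $u_v\in V^0(E)$. Hence $u_v\in L^0_v(E)$. By (a), no member of $L_v^1(E)$ outranks it, so $v\in V^0(E)$.

For (c), middle cases lie in $E$, so let $v$ be high. Choose $x\in\Sigma\cap T_v$. Then $x\in V^0(E)$ by (b), and $I(x,v)$ misses $V^1(E)$ by item 1 and (c). So $x\in L^0_v(E)$. By (a), it outranks every member of $L_v^1(E)$. Hence $v\notin V^1(E)$.

Finally, apply the argument for (b) to $s^*$. Either $L^1_{s^*}(E)$ is empty, or some member of $L^0_{s^*}(E)$ is outranked by none of its members. In neither situation is $s^*$ forced to $1$. ∎

## 5 Building Robust Case Bases

In this section all cases initially have outcome $1$, and $Z$ is the set of *reversed* cases.

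### 5.1 Readers and Probes

**Definition 5 (Layered frame).** The courts $c_0,c_1,\dots$ form a descending chain, and none is self-bound. Court $c_j$ decides cases of two kinds:

- $m$ *readers*, which form *layer* $j$ and occupy positions $0,\dots,m-1$, where $m$ is a power of two;
- *probes*, each of which *watches* some readers of layer $j$ and is *cited* by some readers of layer $j+1$.

A probe is relevant for the readers it watches and for those that cite it. There is no other relevance. All dates are distinct, and all probes precede all readers.

So a probe may be overruled by the readers it watches, and it potentially binds those that cite it.

**Definition 6 (Sound reader).** A reader of layer 0 is *sound* if it is not reversed. If a reader $v$ cites a probe $u$, then:

- $u$ is *guarded* for $v$ if it watches a sound, unreversed reader earlier than $v$;
- $u$ is *clean* for $v$ if it is unreversed and all readers earlier than $v$ that it watches are sound.

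A reader of a later layer is *sound* if it cites a clean probe such that every later probe it cites is guarded.

**Proposition 3.** *A sound reader is* per incuriam *iff it is reversed. If $s^*$, in place of a reader that cites probes, meets the condition for soundness, then it is forced to $1$.*

*Proof.* Readers of layer 0 have no potentially binding precedents. Assume the claim for layer $j$, and let $v$ be sound in layer $j+1$. A clean probe is live for $v$ and has outcome $1$. A guarded probe with outcome $0$ is not live. So $v$ has a live precedent, and the latest one has outcome $1$. ∎

For a power of two $B$, a *$B$-block* is an interval of positions $[aB,(a+1)B)$. For a set $X$ of positions and a block $Q$ of length at least $B$, let $\mu_B(X|Q)$ be the fraction of $B$-blocks in $Q$ that meet $X$. We omit $Q$ when it is the whole layer. For $B\le B'$ we have
$$\mu_B\le\mu_{B'}\le(B'/B)\,\mu_B.$$

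Put $\varepsilon=1/1000$. When we add a layer, $X$ and $X'$ denote the unsound readers of the old and new layers. Our aim is to keep $\mu_B(X)\le1/32$ while $B$ grows from $1$ to $m$. At $B=m$, this says that every reader is sound.

**Proposition 4 (Majority step).** *Let $B,B'\le m$ and $1/\eta\geq 2$ be powers of two, and let $t>B'/(\eta B)+\log(e/\eta)$ be odd. With at most $2^tm/\eta$ probes one can add a layer, dated in any order after the old one, such that*
$$|Z|\le\varepsilon m\ \text{ and }\ \mu_B(X)\le1/32\quad\Longrightarrow\quad\mu_{B'}(X')\le2\eta.$$

*Proof.* There are $N=m/B$ old blocks and $M=m/B'$ new ones. Each new block draws $t$ old blocks independently and uniformly. For each set of $(t+1)/2$ draws, it gets a group of $B'/\eta$ probes that watch all readers in those blocks. The readers of the new block cite all its groups.

Call an old block *good* if all its readers are sound and at least one is unreversed. At most $N/16$ blocks are not good. If a majority of a new block's draws are good, all its probes are guarded, and one of its groups watches only good blocks. Its readers are then sound unless that group is entirely reversed. At most $\eta M$ groups are entirely reversed.

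Fix a set of at most $N/16$ old blocks. A majority of $t$ draws falls in it with probability at most $2^t16^{-t/2}=2^{-t}$. Put $s=\lceil\eta M\rceil$. The probability that this happens to $s$ new blocks for some such set is at most $2^N(e/\eta)^s2^{-ts}<1$. Fix draws for which it does not happen. ∎

With $B'=2B$ and $\eta=1/64$, this *doubling step* costs $O(m)$ cases. Repeating it $\log m$ times already gives robustness $\Omega(n/\log n)$.

### 5.2 Using a Probe at Several Dates

To gain the factor $\log\log n$, observe that most layers contain few reversals. In those layers $B$ could grow by a large factor. But we do not know in advance which layers they are, so each layer must be equipped for many block lengths. A full set of probes for each length would be too expensive. Instead, the same probe will serve different lengths at different dates.

Let $q$ be a sufficiently large power of two, and put
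$$C=q^3,\quad r=\log^2q,\quad d=q^{60},\quad\alpha=\frac1{50r},\quad\kappa=\frac{20r}q,\quad\tau=q^{-6}.$$
Fix a power of two $b\ge d$. A *block of level $\ell$* is a $bq^\ell$-block, and we write $\nu_\ell=\mu_{bq^\ell}$.

Let $P$ be a block divided into consecutive *slots* $Q_1,\dots,Q_C$ of equal length $m'\ge bq^{4C}$. Assume:

(T) The new readers in $Q_i$ are later than the old readers in $Q_1,\dots,Q_i$ and earlier than the old readers in $Q_{i+1},\dots,Q_C$.

We connect the two layers over $P$ as follows. A *grade* is an integer in $[0,3C]$. All draws are uniform and independent.

**Shared banks.** For each integer $\gamma\in[-21C,3C]$, create a bank $A_\gamma$ of $m'$ probes, arranged in a row. For each slot $Q_i$ and grade $\lambda$, use the bank $A_{\lambda-21i}$ in this way.

- Cut it into consecutive *segments* of length $bq^\lambda$, one for each level-$\lambda$ block of $Q_i$. The new readers in that block cite the segment.
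- Cut each segment into $d$ equal consecutive *groups*. Each group draws $r$ blocks of level $\lambda+1$ in $Q_i$, and its probes watch the old readers in them.

A shared probe thus acquires more watched readers with each slot that uses it.

**Reserve banks.** For each slot $Q_i$ and grade $\lambda$, create a bank $R_{i,\lambda}$ of $m'/C$ probes. Let $N$ be the number of blocks of level $\lambda+20$ in $Q_i$.

- Cut the bank into $q^{10}N$ equal groups. Each group draws $r$ of these $N$ blocks and watches the old readers in them.
- Each level-$\lambda$ block of new readers in $Q_i$ draws $r$ groups and cites them.

Give $A_\gamma$ the index $\gamma$ and $R_{i,\lambda}$ the index $\lambda-21i$, and date the probes in order of index. Then, for every new reader, cited probes of higher grade are later. There are $O(|P|)$ probes in all.

**Proposition 5.** *The draws can be fixed so that the following holds for every $Z$, every slot $Q_i$ and every grade $\lambda\ge20$. Let $\delta$ be the fraction of old readers in $Q_i$ that are unsound or reversed, and suppose $\delta\le1/4$.*

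I) *If $\nu_{\lambda+20}(X|Q_i)\le\alpha$ and at most a quarter of $R_{i,\lambda}$ is reversed, then $\nu_\lambda(X'|Q_i)\le\kappa\delta+\tau$.*

II) *If $\nu_{\lambda+1}(X|Q_i)\le\alpha$ and $\nu_{\lambda-20}(X|P)\le\alpha/C$, then $\nu_\lambda(X'|Q_i)\le2\varphi+\kappa\delta+\tau$, where $\varphi$ is the reversed fraction of $A_{\lambda-21i}$.*

*Proof.* A sum of independent indicators with mean at most $\bar m$ reaches a value $s\ge6\bar m$ with probability at most $2^{-s}$ [12, Ch. 4]. Therefore:

(∗) Given at most $2^H$ such sums, all of them are at most $6\bar m+2H$, except with probability $2^{-H}$.

**Properties of a reserve bank.** It has $G=q^{10}N$ groups and serves $q^{10}G$ new blocks. Apply (∗), with $H=N$ for the first two statements and $H=G$ for the last two.

- (R1) For any set of at most $N/4$ old blocks, at most $3N$ groups draw only from it. The mean is at most $4^{-r}G$.
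- (R2) For any set of at most $\alpha N$ old blocks, at most $G/4$ groups draw a member of it. The mean is at most $G/50$.
- (R3) For any set of at most $3N$ groups, at most $20rG$ new blocks cite a member of it. The mean is at most $3rG$.
- (R4) For any set of at least $G/2$ groups, at most $3G$ new blocks cite no member of it. The mean is at most $2^{-r}q^{10}G$.

**Properties of a shared bank.** Fix a slot $Q_i$ and a grade $\lambda$. Now let $N$ be the number of blocks of level $\lambda+1$ in $Q_i$. There are $M=qN$ segments and $dM$ groups.

- (S1) Let $U\subseteq Q_i$ have density at most $1/4$, and be a union of blocks of level $\lambda+21$ together with $a$ blocks of level $\lambda+1$. Then at most $ra+7N/q^{20}$ groups have all their draws for $Q_i$ inside $U$.

Indeed, $\binom Na\le q^{20a}(1+q^{-20})^N$, so for each $a$ we can apply (∗) with $H=20a\log q+3N/q^{20}$. The mean is at most $4^{-r}dM\le N/(6q^{20})$.

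For $\lambda\ge20$, let $W\subseteq P$ be a union of blocks of level $\lambda-20$ that satisfies the two hypotheses on $X$ in II. Call a probe *hit* if a block drawn for it in one of $Q_1,\dots,Q_i$ meets $W$.

- (S2) For every such $W$, fewer than $M/q^{20}$ segments have at least half of their probes hit.

To see this, fix $W$. The draws for $Q_i$ hit a given probe with probability at most $r\alpha$. The draws for earlier slots have level at most $\lambda-20$, and the densities of $W$ in those slots sum to at most $\alpha$. So a probe is hit with probability at most $2r\alpha=1/25$.

The groups for earlier slots refine the groups for $Q_i$. Hence the hit fractions of different groups for $Q_i$ are independent. By Hoeffding's inequality, a segment is at least half hit with probability at most $e^{-2d(1/2-1/25)^2}\le2^{-d/2}$, independently of the other segments. There are at most $2^{Cq^{20}M}$ sets $W$. So (S2) fails with probability at most
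$$2^{Cq^{20}M}\cdot2^M\cdot2^{-dM/(2q^{20})}\le2^{-M}.$$

In both kinds of bank $N\ge q^{C-21}$, and each property fails with probability $O(N2^{-\sqrt N})$. There are $O(C^2)$ pairs of a slot and a grade. We can therefore fix draws with all six properties throughout.

**Unguarded probes.** Let $Y$ be the set of old readers in $Q_i$ that are unsound or reversed. By (T), a probe cited from $Q_i$ is guarded unless all its draws for $Q_i$ lie inside $Y$.

Let $\delta_\ell$ be the fraction of level-$\ell$ blocks of $Q_i$ contained in $Y$. By (S1), the fraction of new level-$\lambda$ blocks citing an unguarded shared probe of grade $\lambda$ is at most
$$(r/q)(\delta_{\lambda+1}-\delta_{\lambda+21})+7q^{-21}.$$
By (R1) and (R3), the corresponding fraction for reserve probes is at most $20rq^{-10}$.

Sum over all grades. The differences telescope to at most $20\delta$, so the total is at most $\kappa\delta+O(rq^{-7})\le\kappa\delta+\tau/2$. A block of higher level is a union of level-$\lambda$ blocks. Thus at most a fraction $\kappa\delta+\tau/2$ of the new level-$\lambda$ blocks cite an unguarded probe of grade $\lambda$ or higher. In any other block, all readers are sound as soon as they cite a clean probe of grade $\lambda$.

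**Clean probes.** Under the hypotheses of I, at most $G/4$ reserve groups watch an unsound reader, by (R2), and at most $G/4$ are entirely reversed. By (R4), all but a fraction $3q^{-10}$ of the new blocks cite a clean probe.

Under the hypotheses of II, let $W$ be the union of the blocks of level $\lambda-20$ in $P$ that meet $X$. By (T), a probe that is neither hit nor reversed is clean. At most a fraction $2\varphi$ of the segments are more than half reversed. By (S2), all but a fraction $2\varphi+q^{-20}$ of the new blocks cite a clean probe. ∎

### 5.3 Following a Random Position

**Proposition 6 (Phase).** *Let $m\ge bq^{7C}$. Starting from a layer whose readers may be dated in any order, one can add $C$ layers and $O(Cm)$ probes with the following property. If $X_0,\dots,X_C$ are the unsound readers of these $C+1$ layers, then*
$$|Z|\le\varepsilon m\ \text{ and }\ \nu_C(X_0)\le1/q\quad\Longrightarrow\quad\nu_{3C/2}(X_C)\le1/32.$$

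*Proof.* Number the layers $0,\dots,C$. In step $j$, connect layers $j$ and $j+1$ by applying Proposition 5 to every block of length $m/C^j$. To date the readers, associate with a reader of layer $j$ the block of length $m/C^{j+1}$ containing its position. Order the readers by the left end of that block, then by layer, then arbitrarily. This gives (T) at every step.

Fix $Z$ and choose a uniformly random position. Let $P_j$ be the block of length $m/C^j$ containing it. Given $P_j$, the block $P_{j+1}$ is a uniformly random slot of $P_j$.

We define levels $\lambda_j$, determined by $P_j$, starting from $\lambda_0=C$. If $\lambda_j$ is defined, put $y_j=\nu_{\lambda_j}(X_j|P_j)$ and, for $j<C$, put $z_j=\nu_{\lambda_j}(X_j|P_{j+1})$. Let $e_j$ be the reversed fraction of the readers of layer $j$ in $P_{j+1}$.

- Step $j$ is *fast* if $\nu_{\lambda_j+21}(X_j|P_{j+1})\le\alpha$, and then $\ell_j=\lambda_j+21$. Otherwise it is *slow*, and $\ell_j=\lambda_j$.
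- A reserve bank is *damaged* if more than a quarter of it is reversed. Let $\lambda_{j+1}$ be the largest grade in $[21,\ell_j-20]$ whose reserve bank for the slot $P_{j+1}$ is undamaged.
- Stop instead if there is no such grade, or $z_j>\alpha$, or $e_j>1/8$.

The level rises by at most one per step, so $\lambda_j\le2C$. Let $k_j$ be the number of damaged reserve banks of the slot. Let $\varphi_j$ be the reversed fraction of the shared bank that it uses at grade $\ell_j-1$. All these quantities are set to zero at steps that are not reached.

Counting reversed readers, reserve probes and shared probes gives
$$\sum_j\mathbb Ee_j\le\varepsilon,\qquad\sum_j\mathbb Ek_j\le4C\varepsilon,\qquad\sum_j\mathbb E\varphi_j\le2\varepsilon.\tag{1}$$
For the last bound, condition on $P_j$. There are only two possible values of $\ell_j$. For either value, the $C$ slots use $C$ distinct shared banks, of total size $|P_j|$. So the conditional mean of $\varphi_j$ is at most twice the number of reversed shared probes over $P_j$, divided by $|P_j|$.

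**Few blocks contain unsound readers.** We have $\mathbb Ez_j=\mathbb Ey_j$. If step $j$ does not stop, then $\delta\le z_j+e_j\le1/4$, and Proposition 5.I gives
$$y_{j+1}\le\kappa(z_j+e_j)+\tau.$$
Summing, and using $y_0\le1/q$, we obtain
$$\sum_{j=0}^C\mathbb Ey_j=O(r/q).\tag{2}$$

**Few steps are slow.** Suppose step $j$ does not stop and $y_j\le\alpha/C$. Proposition 5.II applies at grade $\ell_j-1$, because $\ell_j-21\le\lambda_j$. Since $\lambda_{j+1}+21\le\ell_j+1$, it gives
$$\nu_{\lambda_{j+1}+21}(X_{j+1}|P_{j+1})\le q^2\big(2\varphi_j+\kappa(z_j+e_j)+\tau\big).$$
By Markov's inequality, step $j+1$ is reached and is slow with probability at most
$$\frac C\alpha\,\mathbb Ey_j+\frac{q^2}\alpha\,\mathbb E\big(2\varphi_j+\kappa(z_j+e_j)+\tau\big).$$
By (1) and (2), the expected number of slow steps is $O(r^2q^2)$. This is $o(C)$ as $q\to\infty$.

**The level rises.** By Markov's inequality again, except with probability $8\varepsilon+16\varepsilon+o(1)$, all of the following hold:

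- every $e_j\le1/8$ and every $z_j\le\alpha$;
- $\sum_j k_j\le C/4$;
- at most $C/84$ steps are slow.

A fast step changes the level by at least $1-k_j$, and a slow one by at least $1-21-k_j$. On this event the losses total at most $C/2$. So the level never falls below $C/2$, the process never stops, and $\lambda_C\ge3C/2$. Consequently
$$\nu_{3C/2}(X_C)=\mathbb E\,\nu_{3C/2}(X_C|P_C)\le24\varepsilon+o(1)+\mathbb Ey_C\le1/32$$
for large $q$. ∎

*Proof of Theorem 1, part II.* Let $m$ be a large power of two, and let $q$ be the largest power of two not exceeding $(\log m)^{1/4}$. We maintain $\mu_B(X)\le1/32$ in the last layer, for all $Z$ with $|Z|\le\varepsilon m$. This holds in layer 0 with $B=1$.

First apply doubling steps until $B=2dq^{C+1}$. Then repeat the following round as long as $Bq^{6C}\le m$.

1. Apply Proposition 4 with $B'=B/(2q)$ and $\eta=1/(2q)$. We can take $2^t=O(q)$, so this costs $O(q^2m)$ cases. The new layer has $\mu_{B'}\le1/q$.
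2. Apply Proposition 6 to that layer, with $b=B'/q^C$. Date all readers of the phase after those of the preceding layers.

A round costs $O(Cm)$ cases and replaces $B$ by $B'q^{C/2}$, which is at least $Bq^{C/4}$ and less than $m$. Hence there are $O(\log m/(C\log q))$ rounds.

Finish with doubling steps until $B=m$. The two runs of doubling steps have $O(C\log q)=o(\log m/\log\log m)$ layers. In all, we have used $O(\log m/\log\log m)$ courts and $O(m\log m/\log\log m)$ cases.

Every reader of the last layer is sound. Replace that layer by $s^*$, citing the same probes as one of its readers. By Proposition 3, $s^*$ is forced to $1$ whenever $|Z|\le\varepsilon m$. Given $n$, take the largest $m$ that fits and pad with irrelevant cases. Then $m=\Omega(n\log\log n/\log n)$. ∎

## 6 Hierarchies of Bounded Height

The construction above uses more and more courts. When no court is self-bound, this cannot be avoided. The *depth* of a case is the number of courts in a longest chain strictly above its court.

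**Theorem 2.** *Fix $h\ge1$, and consider models without self-bound courts in which $s^*$ has depth $h$.*

I) *Their robustness is $O\big((n\log n)^{1-1/(h+1)}\big)$.*

II) *For $h\ge5$, some of them, on a chain of courts, have robustness $\Omega\big(n^{1-6/(h+2)}\big)$.*

*The implied constants may depend on $h$.*

*Proof.* I) As in Section 4, we look for a small set of cases to receive outcome $0$. Put $g=(n\log n)^{1/(h+1)}$. For $i\le h$ we find a set $Z_i$ of size $O(g^h)$ such that $|I(u,v)|\le g^i$ whenever $v$ has depth at most $i$ and $u\in L^1_v(Z_i)$. Take $Z_0=\emptyset$.

Given $Z_i$, a decided case $v$ of depth at most $i$ has price at most $g^i+2$. To see this, add $v$ and, if $L_v^1$ is nonempty, a member $u$ of maximal rank together with $I(u,v)$.

If $v$ has depth at most $i+1$, all members of $I(u,v)$ have depth at most $i$. Some set of $O(n\log n/g^{i+1})$ such cases meets all of these sets that are larger than $g^{i+1}$. Putting its members into $V^0$ costs $O(g^h)$ and gives $Z_{i+1}$.

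Finally, if $L^1_{s^*}(Z_h)$ is nonempty, add a member $u$ of maximal rank and the set $I(u,s^*)$. Then $s^*$ is not forced to $1$.

II) Let $p$ be a large power of two and $m=p^h$. Date the layers consecutively, and pass from block length $B$ to $pB$ as follows. Each of the $M=m/(pB)$ new blocks cites $p^2$ groups of its own, each with $pB$ probes. Each group watches $p^2$ random old $B$-blocks.

Suppose $|Z|\le m/p^4$ and $\mu_B(X)\le2/p^4$. Then at most a fraction $3/p^4$ of the old blocks are not good, in the sense of Proposition 4. Say that a new block *fails* if one of its groups watches no good block, or each of its groups watches a block that is not good. For a fixed set of good blocks, this has probability at most
$$p^2(3/p^4)^{p^2}+(3/p^2)^{p^2}\le2^{-p^2}.$$

Put $s=\lceil M/p^4\rceil$. There are at most $(m+1)^{3ps}$ possible sets of good blocks, and $(m+1)^{3ps}m^s2^{-p^2s}<1$. So the draws can be fixed such that fewer than $M/p^4$ blocks fail for every such set. At most $M/p^4$ groups are entirely reversed. Hence $\mu_{pB}(X')\le2/p^4$.

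Starting from $B=1$, after $h$ steps every reader is sound, and we replace the last layer by $s^*$. The model has $O(p^{h+2})$ cases and robustness greater than $p^{h-4}$. Padding gives the claim for all large $n$. ∎

## 7 Conclusion and Related Works

With relevance held fixed, overruling and *per incuriam* raise the best possible robustness in tree-like hierarchies from $1$ to $\Theta(n\log\log n/\log n)$. This still falls short of a majority vote. Moreover, the set of decisions in Theorem 1.I depends only on the frame, so it can be chosen without knowing any outcome.

The closest works are [6,7], from which we take the semantics. They study whether a given case base yields an unambiguous decision, and give no bounds on its sensitivity to errors. Hierarchical constraint was modelled earlier in [3]. Inconsistent case bases are treated logically in [4] and probabilistically in [13]. Talley [15] studies the spread of error through imitation among courts, and [8] studies a litigant who influences a learning lower court by choosing which cases to bring. We know of no earlier bound on the quantity studied here.

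Our measure follows the certificates against label flipping in [11,14], and in [10] for nearest neighbours. Several proof ideas also have ancestors. Chaudhuri and Radhakrishnan [5] show that a circuit of depth $d$ with $S$ gates can be made constant by fixing $O(S^{1-4^{-d}})$ inputs. Theorem 2.I is in that spirit, whereas Theorem 1.I allows any depth. The coin tossing in Proposition 2 resembles randomised rounding for online set cover, the problem studied in [2]. Proposition 4 adapts the classical use of replication and random wiring for reliable computation and majority [1,16,17]. The reuse of a probe at successive dates, which supplies the factor $\log\log n$, appears to be new.

Three questions remain. First, we do not know the exact order in a fixed jurisdiction with self-bound courts, such as the English hierarchy modelled in [7]. Second, Theorem 1.I says nothing once the width is polynomial in $n$. Third, we have treated relevance as an independent component of the model, as [7] does. If relevance is recomputed from the outcomes, as with the *a fortiori* relation of [6], a reversal changes the frame, and our bounds do not cover that setting.
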